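# Learning Higher-Order Submodular Functions under Product Distributions: Tight Degree and Sample Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well polynomials approximate bounded submodular functions of every order. A function on $\{0,1\}^n$ is $r$th-order submodular if its differences of order $r+1$ all have sign $(-1)^r$. The case $r=1$ is ordinary submodularity, and coverage functions satisfy the condition for every $r$. For $r=1$, Feldman and Vondrák placed the degree needed for $\ell_2$ error $\epsilon$ between $\Omega(\epsilon^{-4/5})$ and $O(\epsilon^{-4/5}\log(1/\epsilon))$ under the uniform distribution. We prove that the degree is $\Theta(r\,\epsilon^{-4/(4r+1)})$ for every $r$, with absolute constants. The upper bound holds under every product distribution and does not require monotonicity. For fixed $r$, we also show that $2^{O(\epsilon^{-4/(4r+1)})}\log n$ uniform examples suffice for learning, and that the exponent is optimal up to a constant factor. At $r=1$, these results close the logarithmic gaps in both the degree and the sample-complexity exponent of submodular functions.

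## I. Introduction

Valuations, sensing utilities and the spread of influence in a network must often be estimated from observed outcomes [1], [2]. A standard formulation draws examples from a product distribution $\mu$ and asks for a hypothesis $\tilde h$ with

$$\|\tilde h-h\|_2\triangleq\big(\mathbb E_{x\sim\mu}[(\tilde h(x)-h(x))^2]\big)^{1/2}\le\epsilon, \tag{1}$$

where $h:\{0,1\}^n\to[0,1]$ is the unknown set function. The cost of achieving (1) is closely tied to the degree of the polynomials that approximate $h$.

This paper studies targets whose discrete derivatives of one given order have a fixed sign [8]. At order two, this is submodularity. The third-order condition is used in multi-robot planning [12] and for submodular information measures [13]. Every order occurs for influence functions of threshold networks [9], [10]. Earlier learning results concern the two ends of this hierarchy.

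*a) Submodular functions.* Cheraghchi et al. [3] proved that degree $O(\epsilon^{-2})$ suffices under product distributions. Approximations by decision trees and juntas followed [4], [5]. The strongest $\ell_2$ bounds we know are those of Feldman and Vondrák [6] for the uniform distribution. They show that degree $O(\epsilon^{-4/5}\log(1/\epsilon))$ suffices and that $\Omega(\epsilon^{-4/5})$ is necessary, and they remove the logarithm for totally symmetric functions. Their learner uses $2^{\tilde O(\epsilon^{-4/5})}\log n$ examples, against a lower bound of $2^{\Omega(\epsilon^{-4/5})}$.

*b) Coverage functions.* When the derivatives of all orders alternate in sign, the degree drops to $\Theta(\log(1/\epsilon))$, as shown by Feldman and Kothari [7].

To our knowledge, no bound better than the submodular one was available at any fixed intermediate order. This leaves the following question: *What degree and how many examples do submodular functions require, and how much does each further order of diminishing returns save?*

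**Contributions.** We answer the question in terms of

$$D\triangleq r\,\epsilon^{-4/(4r+1)}. \tag{2}$$

*a) Approximation degree.* The worst-case degree of $r$th-order submodular functions is $\Theta(D)$ (Section IV). Thus it is $\Theta(\epsilon^{-4/5})$ at the first order, $\Theta(\epsilon^{-4/9})$ at the second, and $\Theta(\epsilon^{-4/13})$ at the third. The constants do not depend on $r$, $n$ or the product distribution.

*b) Sample complexity.* For fixed $r$, a learner needs $2^{\Omega(D)}$ uniform examples, and $2^{O(D)}\log n$ suffice. In the worst case over product distributions, the sample complexity is $n^{\Theta(D)}$ for small $\epsilon$ and $n\ge D^2$. The upper bounds allow noisy labels, and the lower bounds hold even with exact value queries (Section V).

## II. Learning Higher-Order Submodular Functions

Our notation is as follows.

- $[n]\triangleq\{1,\dots,n\}$, and $|x|$ is the number of ones in $x\in\{0,1\}^n$.
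- $\Delta_i h(x)\triangleq h(x^{i\leftarrow1})-h(x^{i\leftarrow0})$ and $\Delta_A\triangleq\prod_{i\in A}\Delta_i$.
- $r\ge1$ is an integer, and $k\triangleq r+1$ throughout.

**Input distribution.** For $y\in[0,1]^n$, let $\mu_y$ be the product distribution with means $y$, and let $\mathbb E_y$ and $\Pr_y$ refer to it. Examples come from a known $\mu_p$, which is also the default for norms and expectations. We assume $0<p_i<1$, since the other coordinates can be fixed. We write

$$v_i\triangleq p_i(1-p_i),\qquad v_A\triangleq\prod_{i\in A}v_i,\qquad v(\mathcal A)\triangleq\sum_{A\in\mathcal A}v_A$$

for a set $A$ and a family of sets $\mathcal A$.

**Definition 1** ($r$th-Order Submodular Function; cf. [8]). A function $h:\{0,1\}^n\to\mathbb R$ is *$r$th-order submodular* if $(-1)^r\Delta_Ah\ge0$ for every $A$ with $|A|=r+1$.

For $r=1$, marginal gains decrease as the set grows. For $r=2$, the redundancy between any two elements decreases as the set grows. The definition does not constrain the lower-order differences.

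**Definition 2** (AD-$k$ Function [9]). A function $h$ is *AD-$k$* if $(-1)^{|A|+1}\Delta_Ah\ge0$ whenever $1\le|A|\le k$.

An AD-$k$ function is monotone and is submodular of every order up to $r$. Our upper bounds need only Definition 1. Our sample lower bounds hold already under Definition 2.

**Problem 1** (Learning under a Product Distribution). Let $h:\{0,1\}^n\to[0,1]$ be $r$th-order submodular, and let $0<\epsilon<1/2$. The learner receives independent examples $(x,y)$ with $x\sim\mu_p$, $y\in[0,1]$ and $\mathbb E[y\mid x]=h(x)$. It must output a function $\tilde h$ that satisfies (1) with probability at least $2/3$.

## III. Thresholded Fourier Learner (TFL)

We recall the Fourier expansion in Section III-A and give the learner in Section III-B.

### A. Fourier Expansion under Product Distributions

The functions $\phi_T(x)\triangleq\prod_{i\in T}(x_i-p_i)/\sqrt{v_i}$ form an orthonormal basis. Write $h=\sum_T\hat h(T)\phi_T$. Since $\Delta_Ah=v_A^{-1/2}\sum_{T\supseteq A}\hat h(T)\phi_{T\setminus A}$, we have

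$$\hat h(A)=\sqrt{v_A}\;\mathbb E[\Delta_Ah],\qquad \sum_{T\supseteq A}\hat h(T)^2=v_A\,\mathbb E[(\Delta_Ah)^2]. \tag{3}$$

The *mass* of a family of sets is the sum of $\hat h(T)^2$ over its members. The total mass is at most $1$.

### B. TFL Algorithm

TFL is the low-degree algorithm of [14], combined with variable screening as in [4] and coefficient thresholding as in [15]. These steps are standard. The new ingredient is the analysis that sets their parameters.

> **Algorithm 1: Thresholded Fourier Learner (TFL)**
>
> **Input:** examples $(x^j,y^j)_{j\le N}$, an integer $s\ge k$, and thresholds $\gamma,\theta\ge0$.
>
> 1. For any set $T$ used below, let $a_T\leftarrow\frac1N\sum_j y^j\phi_T(x^j)$.
> 2. Let $J$ be the union of all $k$-sets $A$ with $|a_A|\ge2\gamma$.
> 3. Let $\mathcal T\leftarrow\{T:|T|\le r\}\cup\{T\subseteq J:|T|<2s\}$.
> 4. **Return** $\tilde h\leftarrow\sum_{T\in\mathcal T:\,|a_T|\ge2\theta}a_T\phi_T$.

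With $\gamma=\theta=0$, TFL estimates every coefficient of degree below $2s$.

## IV. Approximation Guarantees

This section bounds first the degree and then the number of Fourier coefficients needed to approximate the target.

**Definition 3** (Approximation Degree). We write $\deg_\epsilon(h)$ for the least degree of a polynomial $Q$ with $\|h-Q\|_2\le\epsilon$.

**Theorem 1** (Tight Degree Bound). *Let $h:\{0,1\}^n\to[0,1]$ be $r$th-order submodular. For every product distribution and every integer $s\ge1$,*

$$\sum_{|T|\ge2s}\hat h(T)^2\le\Big(\frac{5000\,r}{s}\Big)^{2r+1/2}. \tag{4}$$

*Hence $\deg_\epsilon(h)<2\lceil5000D\rceil$. Conversely, for every $r\ge1$ and $0<\epsilon<1/2$, some such function has $\deg_\epsilon(h)\ge D/600$ under the uniform distribution.*

The upper bound is proved in Appendix I and the lower bound in Appendix III. The theorem covers both ends of the hierarchy.

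- *Submodular functions.* At $r=1$, the degree is $\Theta(\epsilon^{-4/5})$, with or without monotonicity. This removes the logarithm in [6] and extends the bound to all product distributions.
- *Coverage functions.* At $r=\lceil\log(1/\epsilon)\rceil$, the degree is $O(\log(1/\epsilon))$. So one sign condition of logarithmic order already gives the coverage bound of [7].

A degree bound of $O(D)$ still leaves $2^{O(D\log D)}$ candidate coefficients on $\mathrm{poly}(D)$ variables. The next result removes this second logarithm.

**Theorem 2** (Sparse Spectrum). *Fix $r$, let $\mu_p$ be uniform, and let $0<\epsilon<1/2$. There are numbers $s=O(D)$, $K=2^{O(D)}$ and $\Lambda=(2D)^{O(1)}$, depending only on $r$ and $\epsilon$, with the following property. For every $r$th-order submodular $h:\{0,1\}^n\to[0,1]$, there is a family $\mathcal F$ such that:*

1. *$|\mathcal F|\le K$, and the mass outside $\mathcal F$ is at most $\epsilon^2/2$;*
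2. *every member of $\mathcal F$ has size less than $2s$;*
3. *all members of size at least $k$ lie in one set $J_0$ with $|J_0|\le\Lambda$.*

The proof is in Appendix II. In Theorem 2 and in Section V, implicit constants may depend on $r$.

## V. Sample Complexity Analysis

We analyze TFL under the two input models and then state the matching lower bounds. Assume $n\ge2$.

**Proposition 1** (Product Distributions). *TFL solves Problem 1 with $n^{O(D)}$ examples and arithmetic operations.*

*Proof.* Set $\gamma=\theta=0$, and choose $s=O(D)$ so that (4) is at most $\epsilon^2/2$. Each $a_T$ is unbiased, with variance at most $\mathbb E[\phi_T^2]/N=1/N$. The expected squared estimation error is therefore at most $(n+1)^{2s}/N$. For $N\ge6(n+1)^{2s}/\epsilon^2$, Markov's inequality bounds this error by $\epsilon^2/2$ with probability at least $2/3$. ∎

**Proposition 2** (Uniform Distribution). *Under the uniform distribution, TFL solves Problem 1 with $2^{O(D)}\log n$ examples and $2^{O(D\log(2D))}\,n^{r+1}\log n$ arithmetic operations.*

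*Proof.* Take $s,K,\Lambda$ from Theorem 2. Set $\gamma=\epsilon^2/(12\Lambda^k)$ and $\theta=\min\{\gamma,\epsilon/(6\sqrt K)\}$. By Hoeffding's inequality, $N=O(\theta^{-2}s\log n)=2^{O(D)}\log n$ examples ensure, with probability at least $2/3$, that $|a_T-\hat h(T)|\le\theta$ for all $|T|<2s$. Assume this event.

Any $T\in\mathcal F\setminus\mathcal T$ contains a $k$-set $A\subseteq J_0$ with $A\not\subseteq J$. Such a set has $|\hat h(A)|\le3\gamma$. Since $\Delta_Ah$ has a fixed sign and magnitude at most $2^k$, (3) gives

$$\sum_{T\supseteq A}\hat h(T)^2\le2^{-k}\,\mathbb E|\Delta_Ah|=|\hat h(A)|.$$

So $\mathcal F\setminus\mathcal T$ has mass at most $3\gamma\Lambda^k=\epsilon^2/4$.

A retained coefficient has $|\hat h(T)|\ge\theta$. Hence the squared error on any set $T$, retained or not, is at most $\hat h(T)^2$. For $T\in\mathcal T$ it is also at most $9\theta^2$. Use the second bound on $\mathcal F\cap\mathcal T$ and the first elsewhere:

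$$\|\tilde h-h\|_2^2\le9K\theta^2+\epsilon^2/4+\epsilon^2/2\le\epsilon^2.$$

Every set selected in line 2 has $|\hat h(A)|\ge\gamma$, so $|J|\le k/\gamma^2=(2D)^{O(1)}$ by Parseval's identity. This gives the operation count. ∎

**Theorem 3** (Sample Lower Bounds). *Suppose $s\triangleq\lfloor D/300\rfloor\ge k$. Consider any randomized learner that makes adaptive, exact value queries and achieves (1) with probability at least $2/3$ for every AD-$k$ function with range $[0,1]$. It needs more than*

1. *$2^{s-1}$ queries under the uniform distribution, if $n\ge2s$;*
2. *$n^{s/2}/2$ queries when all $p_i=s/n$, if $n\ge s^2$.*

The proof is in Appendix III. One query simulates one example, so the exponents in the sample bounds of Propositions 1 and 2 are optimal up to constant factors.

**Remark 1** (Influence Functions). In the general threshold model, AD-$k$ local activation functions yield an AD-$k$ expected spread on every finite directed graph. Mossel and Roch [11] proved this for $k=2$, and Chen [10] proved it for all $k$. The fraction of nodes reached by one cascade is an unbiased label in $[0,1]$. Propositions 1 and 2 therefore learn the normalized spread from seed sets and cascade sizes, without knowledge of the graph.

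Theorem 3 transfers as well. Take $n$ candidate seeds that feed a hub with activation function $h$, and $n-1$ further nodes that copy the hub. The normalized spread is $|x|/(2n)+h(x)/2$, so learning it to error $\epsilon/2$ learns $h$ to error $\epsilon$.

## VI. Conclusion

A sign condition on the differences of order $r+1$ gives approximation degree $\Theta(r\epsilon^{-4/(4r+1)})$ in the worst case. For fixed $r$, the same quantity is the exponent of the sample complexity. These bounds settle the $\ell_2$ degree of submodular functions and describe the transition from submodular to coverage functions.

**Future work.** The running time in Proposition 2 retains a factor $\log D$ in its exponent. We do not know whether time $2^{O(D)}\mathrm{poly}(n)$ is attainable from random examples.

## Appendix I. Proof of the Upper Bound in Theorem 1

Replacing $h$ by $1-h$ changes no squared Fourier coefficient except the constant one. So assume that $\Delta_Ah\ge0$ for all $|A|=k$. Then $\Delta_Bh$ is nondecreasing for every $r$-set $B$. Define

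$$p_i^-\triangleq\frac{p_i}4,\qquad p_i^+\triangleq1-\frac{1-p_i}4,\qquad w_B\triangleq\mathbb E_{p^+}[\Delta_Bh]-\mathbb E_{p^-}[\Delta_Bh]\ge0.$$

We show that these weights have a bounded sum (Lemma 1) and control the next derivative (Lemma 2). It follows that sets with many low-weight subsets carry little mass (Lemma 3). A counting argument handles the remaining large sets.

Let $H(y)\triangleq\mathbb E_y[h]$. This function is multilinear, takes values in $[0,1]$, and satisfies $\partial_AH(y)=\mathbb E_y[\Delta_Ah]$.

**Lemma 1** (Total Weight). $\displaystyle\sum_{|B|=r}v_Bw_B\le W\triangleq(8e)^r$.

*Proof.* Fix $y\in\{p^-,p^+\}$, and let $\mathbf v=(v_i)_{i\in[n]}$. Since $\min\{y_i,1-y_i\}\ge v_i/4$, the function $\psi(t)\triangleq H(y+t\mathbf v)$ takes values in $[0,1]$ for $|t|\le1/4$. By multilinearity,

$$\psi^{(j)}(t)=j!\sum_{|A|=j}v_A\,\partial_AH(y+t\mathbf v).$$

Thus $\psi^{(r+1)}\ge0$, and $\psi^{(r)}$ is nondecreasing.

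Put $\delta=1/(4r)$. The $r$th forward difference of $\psi$ at $0$ with step $\delta$ equals $\delta^r$ times a weighted average of $\psi^{(r)}$ on $[0,1/4]$. This difference is at most $2^{r-1}$, so $\delta^r\psi^{(r)}(0)\le2^{r-1}$. The backward difference similarly gives $\delta^r\psi^{(r)}(0)\ge-2^{r-1}$. Therefore

$$\Big|\sum_{|B|=r}v_B\,\mathbb E_y[\Delta_Bh]\Big|\le\frac{2^{r-1}(4r)^r}{r!}\le\frac W2.$$

Subtracting the sums for $y=p^+$ and $y=p^-$ proves the lemma. ∎

The next proof compares two densities, as does the boosting lemma of [16] used in [6]. Applying the comparison to a fourth moment is what avoids a logarithmic loss. The final Cauchy–Schwarz step adapts [6, Lemma 4.1].

**Lemma 2** (Monotone Functions). *Let $g:\{0,1\}^n\to\mathbb R$ be nondecreasing, and put $w=\mathbb E_{p^+}[g]-\mathbb E_{p^-}[g]$. For every $I\subseteq[n]$,*

$$\sum_{i\in I}v_i\,\mathbb E[(\Delta_ig)^2]\le13\,w^2\Big(\sum_{i\in I}v_i\Big)^{1/2}.$$

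*Proof.* Subtract a constant so that $0$ is a median of $g$ under $\mu_p$. Write $g=a-b$ with $a=\max\{g,0\}$ and $b=\max\{-g,0\}$.

Let $X^1,\dots,X^4$ be independent samples from $\mu_{p^-}$. Their coordinatewise maximum has a product distribution with means at most $p$. We can therefore couple them with $X\sim\mu_p$ so that $X\ge X^j$ for all $j$. As $b$ is nonincreasing, $b(X)\le\min_jb(X^j)$. Independence gives

$$\mathbb E_p[b^4]\le(\mathbb E_{p^-}[b])^4,\qquad \Pr\nolimits_p(b>t)\le\Pr\nolimits_{p^-}(b>t)^4\quad(t\ge0).$$

Since also $\Pr_p(b>t)\le1/2$, we get $\Pr_p(b>t)\le2^{-3/4}\Pr_{p^-}(b>t)$. Integrating over $t$ yields $\mathbb E_{p^+}[b]\le\mathbb E_p[b]\le\frac35\mathbb E_{p^-}[b]$. Hence

$$\|b\|_4\le\mathbb E_{p^-}[b]\le\tfrac52\big(\mathbb E_{p^-}[b]-\mathbb E_{p^+}[b]\big).$$

Exchanging zeros and ones gives $\|a\|_4\le\frac52(\mathbb E_{p^+}[a]-\mathbb E_{p^-}[a])$. Adding the two bounds shows that $\|g\|_4\le\frac52w$.

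Now let $G=g|g|$. For reals $\alpha\ge\beta$, we have $(\alpha-\beta)^2\le2(\alpha|\alpha|-\beta|\beta|)$. So $(\Delta_ig)^2\le2\Delta_iG$. By (3), Cauchy–Schwarz and Parseval,

$$\sum_{i\in I}v_i\,\mathbb E[(\Delta_ig)^2]\le2\sum_{i\in I}\sqrt{v_i}\,\hat G(\{i\})\le2\Big(\sum_{i\in I}v_i\Big)^{1/2}\|G\|_2.$$

Finally, $2\|G\|_2=2\|g\|_4^2\le13w^2$. ∎

For $M>0$, define the family of *heavy* $r$-sets

$$\mathcal H(M)\triangleq\{B:|B|=r,\ w_B>W/M\}.$$

Lemma 1 gives $v(\mathcal H(M))\le M$. Call a $k$-set *$M$-light* if at least one of its $r$-subsets lies outside $\mathcal H(M)$. Let $L_M(T)$ be the number of $M$-light $k$-subsets of $T$.

**Lemma 3** (Light Sets). $\displaystyle\sum_TL_M(T)\,\hat h(T)^2\le130\,W^2M^{-1+1/(2r)}$.

*Proof.* By (3), the left side is the sum of $v_A\mathbb E[(\Delta_Ah)^2]$ over the $M$-light sets $A$. Assign each such $A$ to an $r$-subset $B(A)$ of minimum weight. If that weight is zero, Lemma 2 shows that $\Delta_Ah=0$.

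For $j\ge0$, put $M_j=2^jM$. Let $\mathcal A_j$ consist of the sets $A$ with $W/M_{j+1}<w_{B(A)}\le W/M_j$. All $r$-subsets of these sets lie in $\mathcal H(M_{j+1})$.

We use the Loomis–Whitney inequality for product measures [17]. It states that, for a finite measure $\nu$ on $[n]$ and $E\subseteq[n]^{r+1}$,

$$\nu^{\otimes(r+1)}(E)^r\le\prod_{i=1}^{r+1}\nu^{\otimes r}(\pi_iE),$$

where $\pi_i$ deletes coordinate $i$. Apply it with $\nu(\{i\})=v_i$ to the orderings of the members of $\mathcal A_j$. This gives $k!\,v(\mathcal A_j)\le(r!\,M_{j+1})^{k/r}$. As $(r!)^{k/r}\le k!$,

$$v(\mathcal A_j)\le M_{j+1}^{k/r}. \tag{5}$$

For $B\in\mathcal H(M_{j+1})$, let $I_B$ be the set of $i\notin B$ such that $B\cup\{i\}$ belongs to $\mathcal A_j$ and is assigned to $B$. Then

$$\begin{aligned}
\sum_{A\in\mathcal A_j}v_A\,\mathbb E[(\Delta_Ah)^2]
&\le13\,(W/M_j)^2\sum_Bv_B\Big(\sum_{i\in I_B}v_i\Big)^{1/2}\\
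&\le13\,(W/M_j)^2\,\big(M_{j+1}\,v(\mathcal A_j)\big)^{1/2}\\
&\le13\cdot2^{3/2}\,W^2M_j^{-1+1/(2r)}.
\end{aligned}$$

The first line applies Lemma 2 to $\Delta_Bh$, the second is Cauchy–Schwarz, and the third uses (5). The last expression decreases in $j$ with ratio at most $2^{-1/2}$. Summing over $j$ proves the lemma. ∎

For an integer $t\ge k$, call $T$ *$(t,M)$-regular* if $L_M(T)<\frac12\binom tk$.

**Lemma 4** (Regular Sets).

1. *The sets that are not $(t,M)$-regular have mass at most $260\,W^2M^{-1+1/(2r)}/\binom tk$.*
2. *Every subset $U$ of a $(t,M)$-regular set is $(t,M)$-regular. If also $|U|\ge t$, at least half of the $r$-subsets of $U$ belong to $\mathcal H(M)$.*

*Proof.* Part 1 follows from Lemma 3. The first claim of part 2 holds because $L_M$ is monotone under inclusion. For the second, choose a uniform $k$-subset $A$ of $U$, and then a uniform $r$-subset $B$ of $A$. The set $B$ is uniform among the $r$-subsets of $U$. If $B\notin\mathcal H(M)$, then $A$ is light, which has probability less than $1/2$. ∎

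*Proof of (4).* The bound is trivial for $s<k$. For $s\ge k$, set $M=(s/(8er))^r$. Using $\binom sk\ge(s/k)^k$ and $k\le8er$ in Lemma 4, the sets that are not $(s,M)$-regular have mass at most

$$260\,(8e)^{2r}\Big(\frac{8er}s\Big)^{r-1/2}\Big(\frac{8er}s\Big)^{r+1}\le260\Big(\frac{64e^2r}s\Big)^{2r+1/2}. \tag{6}$$

It remains to treat regular sets $T$ with $|T|\ge2s$. Let $m=\lceil s/r\rceil$, and let $Z(T)$ count the ordered $m$-tuples of pairwise disjoint members of $\mathcal H(M)$ inside $T$.

Build such a tuple one set at a time. Before each choice, at most $(m-1)r<s$ elements have been used, so at least $s$ remain. Lemma 4 therefore gives $Z(T)\ge\big(\frac12\binom sr\big)^m$.

On the other hand, apply (3) to the union $A$ of each tuple, and use $|\Delta_Ah|\le2^{|A|}$. This yields

$$\sum_TZ(T)\,\hat h(T)^2\le4^{rm}\,v(\mathcal H(M))^m\le(4^rM)^m.$$

So the regular sets of size at least $2s$ have mass at most

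$$\Big(\frac{2\cdot4^rM}{\binom sr}\Big)^m\le e^{-rm}\le e^{-s}\le\Big(\frac rs\Big)^{2r+1/2}. \tag{7}$$

The last step uses $s^\alpha e^{-s}\le(\alpha/e)^\alpha$ with $\alpha=2r+1/2\le er$. Adding (6) and (7) proves (4), because $261^{2/5}\cdot64e^2<5000$. For $s=\lceil5000D\rceil$, the right side of (4) is at most $\epsilon^2$. ∎

## Appendix II. Proof of Theorem 2

We keep the notation and sign convention of Appendix I. Constants may now depend on $r$. Since $v_i=1/4$, we have $|\mathcal H(M)|\le4^rM$.

**Sets of size at least $k$.** Let $s=k2^\ell$ for an integer $\ell\ge0$ chosen below. For each scale $t\in\{k,2k,\dots,s\}$, put

$$M_t\triangleq s^r(s/t)^{2r+4}.$$

Call a set *good* if it is $(t,M_t)$-regular at every scale. By Lemma 4 and $1-1/(2r)\ge1/2$, the sets that fail at scale $t$ have mass

$$O\big(s^{-r+1/2}\,(t/s)^{r+2}\,t^{-r-1}\big)=O\big(s^{-2r-1/2}\cdot t/s\big).$$

Sum over the scales and add (4). The sets that are not good, or have size at least $2s$, have total mass $O(s^{-2r-1/2})$. Choose $s=O(D)$ so that this is at most $\epsilon^2/4$.

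Let $J_0$ be the union of the members of $\mathcal H(M_k)$. Then $|J_0|\le\Lambda\triangleq r4^rM_k=s^{O(1)}$. A good set has no $M_k$-light subset, so every good set of size at least $k$ lies in $J_0$.

Let $c_j$ be the number of good $j$-subsets of $J_0$. For $k\le j<2s$, choose the scale $t$ with $t\le j<2t$. By Lemma 4, each good $j$-set contains at least $\frac12\binom jr$ members of $\mathcal H(M_t)$. Removing one of them leaves a good set. Double counting gives

$$c_j\le\frac{2\cdot4^rM_t}{\binom jr}\,c_{j-r}\le(8r)^r\Big(\frac{2s}j\Big)^{3r+4}c_{j-r}\le c_{j-r}\prod_{i=j-r+1}^{j}\Big(\frac{16rs}i\Big)^7,$$

where the last step uses $3r+4\le7r$ and $j<2s$. For $j\le r$, we have $c_j\le(1+\Lambda)^r$. Iterating the recursion,

$$c_j\le(1+\Lambda)^r\Big(\frac{(16rs)^j}{j!}\Big)^7\le(1+\Lambda)^re^{112rs}.$$

Hence there are $2^{O(s)}$ good sets with $k\le|T|<2s$. We put all of them in $\mathcal F$.

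**Sets of size at most $r$.** For $z\in\{-1,1\}^n$, write $z_T=\prod_{i\in T}z_i$ and define

$$Q(z)\triangleq\sum_{|T|\le r}2^{-|T|}\hat h(T)z_T,\qquad \psi(t)\triangleq H\big(\tfrac12\mathbf 1+\tfrac t4z\big).$$

Then $Q(z)$ is the degree-$r$ Taylor polynomial of $\psi$ at $0$, evaluated at $1$. By Taylor's theorem, there is a point $y\in[1/4,3/4]^n$ with

$$\psi(1)-Q(z)=\sum_{|B|=r}4^{-r}z_B\big(\partial_BH(y)-\partial_BH(\tfrac12\mathbf 1)\big).$$

Each $\partial_BH$ is nondecreasing, and both arguments lie between $p^-$ and $p^+$. So each difference has magnitude at most $w_B$. Lemma 1 gives $\|Q\|_\infty\le1+W$.

The Bohnenblust–Hille inequality on the cube [18] states that the coefficient vector of any polynomial $Q$ of degree at most $r$ on $\{-1,1\}^n$ has $\ell_{2r/(r+1)}$ norm at most $C_r\|Q\|_\infty$, with $C_r$ independent of $n$. Therefore

$$\sum_{|T|\le r}|\hat h(T)|^{2r/(r+1)}=O(1).$$

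As in [15], it follows that the coefficients with $|T|\le r$ and magnitude below $\beta$ have mass $O(\beta^{2/(r+1)})$. Choose $\beta=\Theta(\epsilon^{r+1})$ so that this is at most $\epsilon^2/4$. By Parseval, at most $\beta^{-2}=2^{O(D)}$ coefficients of degree at most $r$ remain. Adding their sets and the empty set to $\mathcal F$ completes the proof. ∎

## Appendix III. Proofs of the Lower Bounds

We hide arbitrary signs in one layer of the cube. The idea comes from the embedding for submodular functions in [4], also used in [6]. Here the base function is chosen to absorb the perturbation at every order up to $k$.

**Construction.** Let $s=\lfloor D/300\rfloor\ge k$ and $n\ge2s$. For a sequence $u$, write $(\nabla u)(j)=u(j)-u(j+1)$. Define

$$u_L(j)\triangleq\binom{L-j+r}r\ \text{ for }j\le L,\qquad u_L(j)\triangleq0\ \text{ for }j>L.$$

For $0\le i\le r$, Pascal's rule shows that $\nabla^iu_L(j)$ equals $\binom{L-j+r-i}{r-i}$ when $j\le L$ and equals $0$ otherwise. Consequently, $\nabla^ku_L(j)=\mathbf 1\{j=L\}$.

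Put $\Psi=\sum_{L=s-k}^su_L$. For every $0\le i\le k$, the sequence $\nabla^i\Psi$ is nonnegative, and it is at least $1$ on $\{s-k,\dots,s\}$.

Let $\xi$ take arbitrary values in $\{-1,1\}$ on the layer $|x|=s$, and let it vanish elsewhere. Set

$$\eta\triangleq\frac1{2^k\Psi(0)},\qquad h_\xi(x)\triangleq1-\eta\big(2^k\Psi(|x|)+\xi(x)\big).$$

Take $|A|=i\le k$ and a point $x$ that is zero on $A$. Then

$$(-1)^i\Delta_A(1-h_\xi)(x)=\eta\big(2^k\nabla^i\Psi(|x|)+(-1)^i\Delta_A\xi(x)\big)\ge0.$$

Indeed, $\Delta_A\xi(x)$ vanishes unless $s-k\le|x|\le s$, and it always has magnitude at most $2^k$. The cases $i\ge1$ show that $h_\xi$ is AD-$k$. The case $i=0$ shows that $h_\xi\le1$. Since $h_\xi$ is nondecreasing and $h_\xi(0)=0$, its range lies in $[0,1]$.

**Size of the perturbation.** We have $\Psi(0)\le(k+1)(2es/r)^r$ and $2^k(k+1)\le12^r$. Hence $\eta\ge(r/(24es))^r$.

Let all $p_i=s/n$, and put $P=\Pr_p(|x|=s)$. The variable $|x|$ has mean $s$, mode $s$ and variance at most $s$. By Chebyshev's inequality, it places probability at least $3/4$ on at most $5\sqrt s$ integers. So $P\ge1/(7\sqrt s)$. Using $14\sqrt r\le4^{2r}$ and $96e<300$,

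$$\frac{\eta^2P}2\ge\Big(\frac r{24es}\Big)^{2r}\frac1{14\sqrt s}>\Big(\frac r{300s}\Big)^{2r+1/2}\ge\epsilon^2. \tag{8}$$

*Proof of the lower bound in Theorem 1.* Suppose first that $s\ge k$. Take $n=2s$, so that $\mu_p$ is uniform, and choose the signs of $\xi$ independently and uniformly. Each $\hat\xi(T)$ has mean $0$ and variance $2^{-n}P$. At least half of all sets $T$ have $|T|\ge s$. Therefore

$$\mathbb E_\xi\sum_{|T|\ge s}\hat h_\xi(T)^2\ge\eta^2P/2>\epsilon^2.$$

So some $h_\xi$ has $\deg_\epsilon(h_\xi)\ge s\ge D/600$.

If $s<k$, then $D<600r$. Take $h$ to be the $\{0,1\}$-valued parity of $r$ variables. Its differences of order $r+1$ vanish, and its distance from the polynomials of degree below $r$ is $1/2$. Hence $\deg_\epsilon(h)=r>D/600$. ∎

*Proof of Theorem 3.* Let all $p_i=s/n$. Fix the random bits of a learner that makes at most $\frac12\binom ns$ queries. Pair each $\xi$ with the function $\xi'$ obtained by reversing its signs at all points that the learner does not query on $h_\xi$.

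The learner has the same transcript and output on $h_\xi$ and $h_{\xi'}$, so this pairing is an involution. The unqueried part of the layer has probability at least $P/2$. By (8),

$$\|h_\xi-h_{\xi'}\|_2\ge2\eta\sqrt{P/2}>2\epsilon.$$

The learner thus fails on at least one member of every pair. Averaging over its random bits, it succeeds with probability at most $1/2$ for some $\xi$. So more than $\frac12\binom ns$ queries are necessary.

For part 1, apply this argument to $2s$ coordinates, leave the others unused, and note that $\binom{2s}s\ge2^s$. For part 2, use $\binom ns\ge(n/s)^s\ge n^{s/2}$. ∎
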